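# Sparsification Method for the Minimum Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum maximal flow problem on a network with $m$ inner nodes can be solved by examining $2^m$ cuts. We prove a sparsification theorem for it. For every $\delta>0$ and $\Lambda\ge m+2$, one can construct $O(2^{\delta\Lambda})$ arc sets of size $O_\delta(\Lambda)$ such that every integral maximal flow of total arc flow at most $\Lambda$ can be rerouted inside one of them, keeping its value and a saturated cut. Together with the subexponential 3-SAT algorithm announced in 2026, which we use as a black box, this gives two randomized algorithms. The first solves the problem exactly in time $2^{o(\Lambda)}$, up to a polynomial factor, provided that some optimal solution has total arc flow at most $\Lambda$. The bound is $2^{o(m)}$ for networks of bounded node throughput, however dense. The second accepts arbitrary integer capacities. For fixed $\varepsilon>0$ it finds in time $2^{o(m)}$, again up to a polynomial factor, a maximal flow whose value exceeds the optimum by at most $\varepsilon$ times the total arc flow of an optimal solution. On acyclic networks of bounded depth this is an approximation scheme.

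**Keywords:** Network flow, minimum maximal flow, sparsification, containers, exact penalty, subexponential algorithm.

## 1. Introduction

Let $(V,s,t,E,c)$ be a directed network with source $s$, sink $t$, $m$ further nodes called *inner nodes*, $n$ arcs and capacity vector $c$. Parallel arcs are allowed and loops are not. For $x\in\mathbb R^n$, let $(Ax)_v$ be the outflow minus the inflow at the inner node $v$, and let $dx$ be the same quantity at $s$. The *flows* are the points of

$$X=\{\,x\in\mathbb R^n \mid Ax=0,\ 0\le x\le c\,\}.$$

We call $dx$ the *value* of $x$, and we call the total arc flow $ex=\sum_h x_h$ its *volume*.

**Definition 1.1 (minimum maximal flow problem)** *A flow $x$ is maximal if $x$ is the only flow $y$ with $y\ge x$. Writing $X_M$ for the set of maximal flows, the problem is*

$$(mmF)\qquad \left|\ \begin{array}{ll}\min & dx\\ \text{s.t.} & x\in X_M.\end{array}\right.$$

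*Its optimal value is denoted by $\mathrm{opt}$.*

Our aim is to solve $(mmF)$ in less than exponential time in the number of *nodes*, with no restriction on the number of arcs. Put

$$\tau(\Lambda)=\Lambda/(\log\Lambda)^{1/7},$$

and let $O^*$ suppress factors polynomial in the input length. Under Assumption 1.3 below we prove the following.

1. For integral flows of volume at most $\Lambda$, where $\Lambda\ge m+2$, a network can be replaced by $O(2^{\delta\Lambda})$ arc sets of size $O_\delta(\Lambda)$. The replacement preserves values and a saturated cut exactly (Theorem 3.3).
2. If $(mmF)$ has an optimal solution of volume at most $\Lambda$, where $\Lambda\ge m+2$, then a randomized algorithm solves it in time $O^*(2^{O(\tau(\Lambda))})$ (Theorem 4.2). This is $O^*(2^{o(m)})$ when the throughput of the inner nodes is bounded, as in the networks of bipartite matching and of node-disjoint paths.
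3. For every network and fixed $\varepsilon>0$, a randomized algorithm finds in time $O^*(2^{o(m)})$ a maximal flow $y$ with $dy\le dx+\varepsilon\,ex$ for all $x\in X_M$ (Theorem 4.4). This yields a $(1+\varepsilon)$-approximation on acyclic networks of bounded depth.

The first result is unconditional. The other two use Theorem 1.2 below. We do not obtain an exact subexponential algorithm for all networks. Section 5 shows that such an algorithm would also solve Subset Sum in subexponential time.

The number $\mathrm{opt}$ is the worst throughput at which a network can become blocked when flow, once sent, cannot be withdrawn. The problem goes back to Shi-Yamamoto [16], and it is $\mathcal{NP}$-hard because it contains minimum maximal matching in bipartite graphs (Yannakakis-Gavril [20]). Global optimization methods were given by Shigeno-Takahashi-Yamamoto [17], Gotoh-Thoai-Yamamoto [6] and Muu-Shi [13], and a mixed integer formulation by Lu-Mizuno-Shi [12]. We know of no published worst-case bound for general networks that improves on the enumeration of cuts.

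Our starting point is the outer approximation method of Yamamoto-Zenke [19]. They extend the gap function of $X_M$ to points outside $X$ and work with $\varepsilon$-optimal solutions. They close by asking how to recover an optimal solution and how to reduce the number of variables. We also need an objective that makes sense outside $X$. It answers their first question (Remark 2.3), and sparsification addresses the second.

The exponential time hypothesis was refuted in 2026 by OpenAI [14]. We use the following form of that result, as quoted in Alman et al. [1], and we allow the algorithm to be randomized with bounded error.

**Theorem 1.2 ([14])** *Satisfiability of a 3-CNF formula with $N$ variables can be decided in time*

$$O^*\big(\exp\big(N(\log\log N)^{O(1)}/\sqrt{\log N}\big)\big).$$

Kundu et al. [11] study how such algorithms transfer to other problems through economical encodings. For sparse networks with bounded capacities the transfer to $(mmF)$ is routine. For dense networks it is not. There may be $\Theta(m^2)$ arc variables, and even a flow consisting of one path takes $\Theta(m\log m)$ bits to write down. Theorem 1.2 does not save enough to pay for that logarithm, so we must first remove it.

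The format of our sparsification is that of Impagliazzo-Paturi-Zane [7], who treat $k$-CNF formulas. We borrow the following ideas.

- Describing a set by a small subset and a *container* is due to Kleitman-Winston [10], Balogh-Morris-Samotij [3] and Saxton-Thomason [15]. Zamir [21] used containers in exponential-time algorithms.
- The greedy step in Lemma 3.1 resembles the spreadness argument of Alweiss et al. [2].
- Our sampling of small arc sets follows Clarkson-Shor [4], and is related to representative families (Fomin et al. [5]).
- The repair step is modelled on the preflows of Karzanov [9], and the rounding of capacities on the cut sampling of Karger [8].

As in [19], we impose the following conditions.

**Assumption 1.3**

(i) *All capacities are positive integers.*

(ii) *The network has no directed path from $t$ to $s$.*

By (i) the vertices of $X$ are integral, and by (ii) every flow has nonnegative value. We also use the standard fact that $X_M$ is a union of faces of $X$ (see [19]).

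Section 2 rewrites $(mmF)$ with a penalty function. Section 3 develops the sparsification method for arbitrary digraphs, and Section 4 applies it to $(mmF)$. Section 5 discusses what remains open.

Logarithms are to base 2, and $a^+=\max\{a,0\}$. A *cut* is a node set containing $s$ but not $t$. For any node set $S$, the sets of arcs leaving and entering $S$ are $E^+(S)$ and $E^-(S)$. For an arc set $F$ we write $x(F)=\sum_{h\in F}x_h$.

## 2. Reformulation of $(mmF)$ by a Penalty Function

For a cut $S$, consider the box

$$B(S)=\{\,x\in\mathbb R^n\mid 0\le x\le c,\ x_h=c_h \text{ for all } h\in E^+(S)\,\}.$$

Its points saturate $S$ but need not conserve flow. Define

$$\psi(x)=dx+\sum_{v}\big((Ax)_v\big)^+,\qquad \varphi(S)=\min\{\,\psi(x)\mid x\in B(S)\,\},\tag{2.1}$$

where $v$ runs over the inner nodes. Thus $\psi(x)=dx$ on $X$. The net outflow of a cut $U$ equals $dx+\sum_{v\in U\setminus\{s\}}(Ax)_v$, and hence

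$$\psi(x)=\max_{U\text{ cut}}\ \big\{x(E^+(U))-x(E^-(U))\big\}.\tag{2.2}$$

**Lemma 2.1** (i) *Every maximal flow lies in $B(S)$ for some cut $S$.*

(ii) *Given a cut $S$ and an integral $x\in B(S)$, one can find in polynomial time a maximal flow $y$ with $dy\le\psi(x)$.*

*Proof:* For (i), let $S$ consist of the nodes reachable from $s$ along unsaturated arcs. Maximality gives $t\notin S$, and every arc leaving $S$ is saturated. Part (ii) is proved in the Appendix. □

**Theorem 2.2** *We have $\mathrm{opt}=\min_S\varphi(S)$, and for each cut $S$*

$$\varphi(S)=\max_{U\text{ cut}}\ \big\{c(E^+(S)\cap E^+(U))-c(E^-(U))\big\}.\tag{2.3}$$

*From $S$ one can compute in polynomial time a maximal flow of value at most $\varphi(S)$.*

*Proof:* The number $\varphi(S)$ is the minimum of $dx+\sum_v\zeta_v$ subject to $x\in B(S)$, $Ax\le\zeta$ and $\zeta\ge0$. The constraint matrix is totally unimodular, so an integral minimizer can be found in polynomial time. Lemma 2.1 (ii) then proves the last assertion and $\mathrm{opt}\le\varphi(S)$. Lemma 2.1 (i) gives $\min_S\varphi(S)\le\mathrm{opt}$.

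Formula (2.3) is the usual duality for flows with lower bounds. Let $\pi$ range over the vectors in $[0,1]^V$ with $\pi_s=1$ and $\pi_t=0$. Then $\psi(x)=\max_\pi\sum_{h=(u,v)}(\pi_u-\pi_v)x_h$. By the minimax theorem,

$$\varphi(S)=\max_\pi\Big\{\sum_{h=(u,v)\in E^+(S)}c_h(\pi_u-\pi_v)^+-\sum_{h=(u,v)\in E}c_h(\pi_v-\pi_u)^+\Big\}.$$

The expression in braces is the average, over $\theta\in(0,1)$, of the expression in (2.3) at $U=\{v\mid\pi_v>\theta\}$. The maximum is therefore attained by the indicator vector of a cut. □

**Remark 2.3** *The gap function used in [19] is $g(x)=\max\{ey\mid y\in X,\ y\ge x\}-ex$. Suppose that $x\in X$, $dx\le\mathrm{opt}$ and $g(x)<1$, as holds for an $\varepsilon$-optimal solution with $\varepsilon<1$. A maximizer $y$ in the definition of $g(x)$ is a maximal flow with $dy\le dx+g(x)<\mathrm{opt}+1$. If $S$ is a cut saturated by $y$, then the integer $\varphi(S)\le dy$ must equal $\mathrm{opt}$. Theorem 2.2 thus turns $x$ into an optimal solution in polynomial time.*

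## 3. Sparsification Method for Digraphs

An optimal solution need not use every arc, but we do not know which arcs it uses. We shall choose it so that its small subsets belong to a short list that can be computed in advance. The next lemma shows that this already confines the whole solution to few arcs.

### 3.1. Containers

Let $\mathcal K$ be a family of sets, each with at most $K$ elements, in a finite ground set. Call a set $M$ *complete* for $\mathcal K$ if all subsets of $M$ with at most $K$ elements belong to $\mathcal K$.

**Lemma 3.1** *Let $K$ and $\rho$ be positive integers with $|\mathcal K|<\rho^K$. In time polynomial in $|\mathcal K|$ and the size of the ground set, one can construct at most $|\mathcal K|$ sets, called containers, each with at most $\rho K$ elements, such that every complete set lies in a container.*

*Proof:* Let $f(T)$ be the number of $K$-element members of $\mathcal K$ that contain $T$. For each $T\in\mathcal K$ with $|T|<K$, form the container

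$$C(T)=T\cup\{\,a\notin T\mid f(T\cup\{a\})>f(T)/\rho\,\}.$$

Double counting gives $\sum_{a\notin T}f(T\cup\{a\})=(K-|T|)f(T)$. Hence at most $\rho(K-|T|)$ elements are added to $T$, and none is added if $f(T)=0$. So $|C(T)|\le\rho K$.

Let $M$ be complete, and start with $T=\emptyset$. As long as $|T|<K$ and $M\not\subseteq C(T)$, add to $T$ an element of $M\setminus C(T)$. The set $T$ stays in $\mathcal K$ by completeness, and each step divides $f(T)$ by at least $\rho$. If $T$ reached size $K$, we would have

$$1=f(T)\le f(\emptyset)/\rho^K\le|\mathcal K|/\rho^K<1.$$

The process therefore stops earlier, with $M\subseteq C(T)$. □

### 3.2. Canonical arc sets

Let $G$ be a digraph, possibly with parallel arcs. In this section $E^+(S)$ refers to the arcs of $G$. The *profile* of an arc set $F$ is the pair formed by its out-degree vector and its in-degree vector. Number the arcs $1,2,\dots$ and give $F$ the weight $w(F)=\sum_{a\in F}2^a$. Distinct sets have distinct weights.

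For a node set $S$, call $F\supseteq E^+(S)$ *canonical for $S$* if it is the lightest arc set that contains $E^+(S)$ and has the profile of $F$. The next lemma recognizes a subset of a canonical set without reference to $S$.

**Lemma 3.2** *Let $F$ be canonical for $S$, and let $T$ be a subset of $E^+(S)$ or a subset of $F\setminus E^+(S)$. If an arc set $R$ satisfies $R\cap F=T$, then $T$ is the lightest subset of $R$ with the profile of $T$.*

*Proof:* Let $T'\subseteq R$ have the profile of $T$.

Suppose that $T\subseteq E^+(S)$. The arcs of $T'$ then have their tails in $S$ and their heads outside $S$. Hence $T'\subseteq R\cap E^+(S)\subseteq R\cap F=T$. Since $|T'|=|T|$, we get $T'=T$.

Suppose that $T\subseteq F\setminus E^+(S)$. The set $T'$ is disjoint from $F\setminus T$. So $(F\setminus T)\cup T'$ has the profile of $F$ and contains $E^+(S)$. As $F$ is canonical, $w(T')\ge w(T)$. □

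### 3.3. The sparsification procedure

Let $r\ge2$ and $K\ge1$ be integers with $r\le2^K$, and put $\Lambda=rK$.

/\*\* SP$(G,r,K)$ procedure \*\*/

⟨0⟩ (initialization) Set $\mathcal K:=\emptyset$.

⟨1⟩ (sampling) Repeat the following $6\Lambda(4r)^K$ times. Form $R$ by taking each arc of $G$ independently with probability $1/r$. For every profile of at most $K$ arcs that is realized by a subset of $R$, add the lightest such subset to $\mathcal K$.

⟨2⟩ (containers) Apply Lemma 3.1 to $\mathcal K$ with $\rho=1000r^3$. Output all unions of two containers, which may coincide.

**Theorem 3.3** *Suppose that $G$ has at most $\Lambda$ nodes. The procedure runs in time $O^*(r^{O(K)})$ and outputs at most $(1000r^3)^{2K}$ arc sets, each of size at most $2000r^2\Lambda$. With probability at least $1-6^{-\Lambda}$, the following holds simultaneously for all node sets $S$ and all $F\supseteq E^+(S)$ with $|F|\le\Lambda$. There are an output set $H$ and a set $F'$ with the profile of $F$ such that*

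$$E^+(S)\subseteq F'\subseteq H.$$

*Proof:* (size and time) The number of profiles of at most $K$ arcs is at most

$$\binom{\Lambda+K}{K}^2\le\big(\mathrm e(r+1)\big)^{2K}\le(17r^2)^K.$$

Also $6\Lambda=6K\cdot r\le6^K2^K$. Therefore

$$|\mathcal K|\le 12^K(4r)^K(17r^2)^K<\rho^K.$$

So Lemma 3.1 applies and gives the stated number and size of the output sets. Finding the lightest subset of $R$ with a given profile is a transportation problem with unit arc capacities, which takes polynomial time.

(correctness) Fix $S$ and a set $F'$ that is canonical for $S$ with $|F'|\le\Lambda$. Let $T$ be a subset of $E^+(S)$ or of $F'\setminus E^+(S)$, with $|T|\le K$. In one round of Step 1,

$$\Pr[R\cap F'=T]\ \ge\ r^{-K}(1-1/r)^{rK}\ \ge\ (4r)^{-K}.$$

When this event occurs, $T$ is added to $\mathcal K$ by Lemma 3.2. Hence $T$ is missed in all rounds with probability at most $\exp(-6\Lambda)$.

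There are at most $2^\Lambda$ choices of $S$ and at most $\binom{2\Lambda}{\Lambda}^2\le16^\Lambda$ profiles. These two choices determine $F'$, which has at most $2^\Lambda$ subsets. Thus no such $T$ is missed, except with probability at most $2^{6\Lambda}\exp(-6\Lambda)<6^{-\Lambda}$.

Assume that none is missed. Given $S$ and $F$, let $F'$ be the canonical set for $S$ with the profile of $F$. Both $E^+(S)$ and $F'\setminus E^+(S)$ are complete for $\mathcal K$. Each lies in a container, so $F'$ lies in an output set. □

For a large constant $r$, the theorem gives $O(2^{\delta\Lambda})$ sets of size $O_\delta(\Lambda)$. If each arc of a network is replaced by parallel unit arcs, an integral flow becomes an arc set whose size is the volume. Conservation and value depend only on the profile. This proves the first result stated in Section 1.

## 4. Sparsification Method for $(mmF)$

### 4.1. Flows of small volume

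For an integer $\Lambda\ge m+2$, consider

$$(P_\Lambda)\qquad\left|\ \begin{array}{ll}\min\limits_{S,\,x} & \psi(x)\\ \text{s.t.} & S\text{ is a cut},\ \ x\in B(S)\cap\mathbb Z^n,\ \ ex\le\Lambda.\end{array}\right.$$

In this problem we also allow arcs of capacity zero.

Form a digraph $G$ by replacing each arc $h$ with $\min\{c_h,\Lambda+1\}$ parallel copies. An arc set $F$ of $G$ defines the vector $x^F$ that counts the copies of each arc in $F$. A pair $(S,x)$ is feasible for $(P_\Lambda)$ if and only if $x=x^F$ for some $F$ that has at most $\Lambda$ arcs and contains all arcs of $G$ leaving the cut $S$. Indeed, an arc of capacity above $\Lambda$ cannot leave $S$ in either description. The number $\psi(x^F)$ depends only on the profile of $F$, and it lies in $[-\Lambda,\Lambda]$ by (2.2).

For an arc set $H$ of $G$ and an integer $k\in[-\Lambda,\Lambda]$, we build a 3-CNF formula $\Phi(H,k)$. It has a variable $z_v$ for each node, meaning $v\in S$, and a variable $\xi_a$ for each $a\in H$, meaning $a\in F$. Its clauses are:

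- $z_s$ and $\neg z_t$;
- $\neg z_u\vee z_v\vee\xi_a$ for each $a=(u,v)\in H$;
- $\neg z_u\vee z_v$ for each arc $(u,v)$ of $G$ outside $H$;
- the standard clauses, with one new variable per gate, stating that a circuit for the condition "$|F|\le\Lambda$ and $\psi(x^F)\le k$" accepts.

The arcs outside $H$ thus contribute clauses but no variables.

The circuit needs only $O(|H|+\Lambda)$ gates. To see this, recall that nonnegative integers given by $b$ bits in total, with a sum of at most $\ell$ bits, can be added with $O(b+\ell)$ gates. One processes the positions from the lowest upward. Each full adder removes one bit, and each position needs at most one half adder. If $\Delta_v$ arcs of $H$ meet the node $v$, then its two degrees in $F$, their difference and its positive part take $O(\Delta_v+1)$ gates and bits. The final sums and comparisons take $O(|H|+m+\log\Lambda)$ more gates.

/\*\* Sparsification method for $(P_\Lambda)$ \*\*/

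⟨0⟩ (initialization) Let $r$ be the least power of two that is at least $\max\{2,(\log\Lambda)^{1/6}\}$. Set $K:=\lceil\Lambda/r\rceil$.

⟨1⟩ (sparsification) Run SP$(G,r,K)$.

⟨2⟩ (search) For each output set $H$ and each integer $k\in[-\Lambda,\Lambda]$, look for a satisfying assignment of $\Phi(H,k)$.

⟨3⟩ (termination) Among the satisfying assignments found, take one with the least $k$ and return its pair $(S,x^F)$. If none was found, return nothing.

**Theorem 4.1** *The method runs in time $O^*(2^{O(\tau(\Lambda))})$, and any pair that it returns is feasible for $(P_\Lambda)$. If $(P_\Lambda)$ is feasible, the method returns an optimal pair with probability at least $9/10$.*

*Proof:* The parameters satisfy $r\le2^K$ and $\Lambda\le rK\le2\Lambda$, so Theorem 3.3 applies with $rK$ in place of $\Lambda$. In Step 2 we use Theorem 1.2 and recover assignments by fixing the variables one at a time. Every assignment is checked. By repetition we make the total error probability of all calls at most $1/20$, at a polynomial cost.

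(correctness) A satisfying assignment of $\Phi(H,k)$ gives a feasible pair with $\psi\le k$. Conversely, let $(S,x^F)$ be optimal, with objective value $k$. With probability at least $35/36$, Theorem 3.3 provides $H$ and $F'\subseteq H$ such that $F'$ has the profile of $F$ and contains all arcs of $G$ leaving $S$. Then $|F'|=|F|$ and $\psi(x^{F'})=k$, so $\Phi(H,k)$ is satisfiable. The total failure probability is below $1/10$.

(running time) The number of formulas is $(2\Lambda+1)\,2^{O(K\log r)}$, where

$$K\log r\le\Lambda(\log\Lambda)^{-1/6+o(1)}.$$

Each formula has $N=O(r^2\Lambda)=O(\Lambda(\log\Lambda)^{1/3})$ variables. The exponent in Theorem 1.2 is then at most $\Lambda(\log\Lambda)^{1/3-1/2+o(1)}$. Both exponents are $O(\tau(\Lambda))$. □

If one uses only that 3-SAT is solvable in time $2^{o(N)}$, the same proof with a large constant $r$ gives the time $O^*(2^{\delta\Lambda})$ for every fixed $\delta>0$.

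**Theorem 4.2** *Given a network and an integer $\Lambda\ge m+2$, a randomized algorithm returns a maximal flow in time $O^*(2^{O(\tau(\Lambda))})$. If $(mmF)$ has an optimal solution of volume at most $\Lambda$, then the returned flow is optimal with probability at least $9/10$.*

*Proof:* Solve $(P_\Lambda)$ and apply Lemma 2.1 (ii) to the returned pair. If there is no such pair, return a maximizer of $ex$ over $X$.

Let $x$ be an optimal solution with $ex\le\Lambda$. The smallest face of $X$ containing $x$ lies in $X_M$. The value is constant on this face, because it attains its minimum at the relative interior point $x$. Some vertex of the face has volume at most $ex$, and this vertex is an integral optimal solution. By Lemma 2.1 (i), the optimal value of $(P_\Lambda)$ is at most $\mathrm{opt}$. Theorem 4.1 and Lemma 2.1 (ii) finish the proof. □

The *depth* of an acyclic network is the largest number of arcs on an $s$-$t$ path.

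**Corollary 4.3** *Fix positive integers $C$ and $L$. On each of the following classes, $(mmF)$ can be solved exactly by a randomized algorithm in time $O^*(2^{O(m/(\log m)^{1/7})})$.*

(i) *Networks of node throughput at most $C$: at every inner node, the entering arcs or the leaving arcs have total capacity at most $C$.*

(ii) *Acyclic networks of depth at most $L$, without parallel arcs and with capacities at most $C$.*

(iii) *Acyclic networks with $\mathrm{opt}\le C$.*

*Proof:* In (i), arcs from $s$ to $t$ are saturated by every maximal flow and can be set aside. Every other arc meets an inner node, so all flows have volume at most $2Cm$. In an acyclic network, every flow decomposes into $s$-$t$ paths by Assumption 1.3 (ii). This gives $ex\le L\,dx\le LC(m+1)$ in (ii), and $ex\le C(m+1)$ for an optimal $x$ in (iii). Apply Theorem 4.2. □

### 4.2. Arbitrary capacities

We now scale and round the capacities so that the relevant volume becomes $O(m)$. Rounding destroys flow conservation, and it is here that the penalty function is needed.

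Let $\varepsilon\in(0,1)$ and $\eta=\varepsilon/100$. Let $\Lambda_0$ be the least power of two with $\Lambda_0\ge2(m+1)/\eta^2$, and put $\Lambda=10\Lambda_0$. We may assume $X\ne\{0\}$.

/\*\* Rounding method for $(mmF)$ \*\*/

⟨0⟩ (initialization) Take a maximizer of $ex$ over $X$ as the incumbent. Perform Steps 1 to 3 for each power of two $W$ with $1\le W\le2\,ec$.

⟨1⟩ (rounding) Set $u:=W/\Lambda_0$ and $c'_h:=\lfloor c_h/u+\omega_h\rfloor$, where the $\omega_h$ are independent and uniform on $[0,1)$. Only the first $\log W$ bits of each $\omega_h$ matter.

⟨2⟩ (solution) Solve $(P_\Lambda)$ with the capacities $c'$.

⟨3⟩ (update) If a pair with cut $S$ is returned, use Theorem 2.2 to compute a maximal flow of the original network with value at most $\varphi(S)$. Keep it if it improves the incumbent.

**Theorem 4.4** *The rounding method runs in time $O^*(2^{O(\tau(m+2)/\varepsilon^2)})$ and returns a maximal flow $y$. With probability at least $2/3$,*

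$$dy\le\min\{\,dx+\varepsilon\,ex\mid x\in X_M\,\}.$$

*Proof:* The time bound follows from Theorem 4.1 and $\Lambda=O((m+2)/\varepsilon^2)$.

Let $x^*$ be a vertex of $X$ attaining the minimum, and let $S^*$ be a cut that it saturates. The vector $x^*$ is integral and nonzero. Consider the iteration in which $ex^*\le W<2\,ex^*$.

(a good rounded solution exists) Put $x'_h=\lfloor x^*_h/u+\omega_h\rfloor$, with the same $\omega_h$ as in Step 1. Then $0\le x'\le c'$, with $x'_h=c'_h$ on $E^+(S^*)$. The $x'_h$ are independent, with mean $x^*_h/u$ and variance at most $x^*_h/u$. In particular $\mathbb E[ex']\le\Lambda_0$. Put

$$D=|dx'-dx^*/u|+\sum_v|(Ax')_v|.$$

Each of these $m+1$ terms is the absolute value of a random variable of mean zero. Every arc contributes to at most two of them, so their variances sum to at most $2\Lambda_0$. By the Cauchy-Schwarz inequality,

$$\mathbb E[D]\le\sqrt{2(m+1)\Lambda_0}\le\eta\Lambda_0.$$

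By Markov's inequality, with probability at least $8/10$ we have both $ex'\le\Lambda$ and $D\le\eta\Lambda$. If in addition Step 2 succeeds, it returns a pair $(S,x'')$ with

$$\psi(x'')\le\psi(x')\le dx^*/u+\eta\Lambda.\tag{4.1}$$

(every good rounded cut is good) Consider the arc sets $E^+(U_1)\cap E^+(U_2)$ and $E^-(U_1)$, where $U_1$ and $U_2$ are cuts. There are at most $2\cdot4^m$ of them. For such a set $Q$, put $\mu(Q)=c(Q)/u$. The number $c'(Q)$ has mean $\mu(Q)$ and is a nonnegative constant plus a sum of independent 0-1 variables. By the Chernoff bound,

$$|c'(Q)-\mu(Q)|\le\eta\max\{\mu(Q),\Lambda\}\tag{4.2}$$

fails with probability at most $2\exp(-\eta^2\Lambda/3)$. Since $\eta^2\Lambda\ge20(m+1)$, inequality (4.2) holds for all these sets with probability at least $99/100$. Assume that it does.

Let $U$ attain the maximum in (2.3) for the returned cut $S$ and the original capacities. Put $Q_1=E^+(S)\cap E^+(U)$ and $Q_2=E^-(U)$. We have $c'(Q_1)\le ex''\le\Lambda$, so (4.2) gives $\mu(Q_1)\le2\Lambda$. Moreover,

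$$\mu(Q_1)-\mu(Q_2)=\varphi(S)/u\ge\mathrm{opt}/u\ge0,$$

so $\mu(Q_2)\le2\Lambda$ as well. Using (4.2) twice and then (2.2), we obtain

$$\begin{aligned}\varphi(S)/u&\le c'(Q_1)-c'(Q_2)+4\eta\Lambda\\&\le x''(E^+(U))-x''(E^-(U))+4\eta\Lambda\ \le\ \psi(x'')+4\eta\Lambda.\end{aligned}$$

Together with (4.1), this yields

$$dy\le\varphi(S)\le dx^*+5\eta\Lambda u=dx^*+50\eta W\le dx^*+\varepsilon\,ex^*.$$

The total failure probability is at most $2/10+1/10+1/100<1/3$. □

**Corollary 4.5** *On acyclic networks of depth at most $L$ with arbitrary integer capacities, a maximal flow of value at most $(1+\varepsilon)\,\mathrm{opt}$ can be found with probability at least $2/3$ in time $O^*(2^{O(L^2\tau(m+2)/\varepsilon^2)})$.*

*Proof:* Every flow satisfies $ex\le L\,dx$. Apply Theorem 4.4 with $\varepsilon/L$ in place of $\varepsilon$. □

### 4.3. Minimum maximal matching

The networks that model minimum maximal matching in bipartite graphs have node throughput one, so Corollary 4.3 (i) covers them. Lemma 3.1 also handles nonbipartite graphs. The best bound we know from before [14] is $O^*(1.3160^\nu)$ for graphs with $\nu$ vertices, due to Xiao-Nagamochi [18].

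**Corollary 4.6** *A minimum maximal matching in any graph with $\nu\ge2$ vertices can be found by a randomized algorithm in time $O^*(2^{O(\tau(\nu))})$.*

*Proof:* Choose $r$ and $K$ as in Section 4.1 with $\Lambda=\nu$, and weight the edges by distinct powers of two. For every set of at most $2K$ vertices, put the lightest perfect matching of the induced subgraph into $\mathcal K$, if there is one. Then

$$|\mathcal K|\le(\mathrm er/2)^{2K}<(2r^2)^K.$$

The lightest minimum maximal matching is complete for $\mathcal K$. Indeed, rematching the endpoints of some of its edges preserves both its size and its maximality. By Lemma 3.1 it lies in one of $2^{O(K\log r)}$ containers, each with $O(r\nu)$ edges.

For each container and each $k$, take one variable for each edge of the container and one variable $z_v$ for each vertex. A circuit of size $O(r\nu)$ checks that exactly $z_v$ chosen edges meet $v$, and that at most $k$ edges are chosen. The clauses $z_u\vee z_v$, one for every edge $uv$ of the graph, express maximality. The running time is bounded as in Theorem 4.1. □

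## 5. Further Works

Theorem 4.2 restricts the volume, and Theorem 4.4 allows an error. Removing both restrictions would have a consequence outside network flows.

**Lemma 5.1** *Subset Sum with $N$ numbers reduces in polynomial time to $(mmF)$ on an acyclic network of depth four with $N+2$ inner nodes.*

*Proof:* Let the numbers be positive integers $a_1,\dots,a_N$ with sum $\sigma$, and let the target $b$ satisfy $0<b<\sigma$. Take inner nodes $v_1,\dots,v_N,p,q$ and the following arcs:

- $(s,v_i)$ and $(v_i,t)$, of capacity $a_i$;
- $(s,p)$ of capacity $b$, and $(q,t)$ of capacity $\sigma-b$;
- $(p,t)$, $(s,q)$, $(p,v_i)$ and $(v_i,q)$, of capacity $\sigma+1$.

Suppose that $\sum_{i\in I}a_i=b$. Send $a_i$ units along $s,p,v_i,t$ for $i\in I$, and along $s,v_i,q,t$ for $i\notin I$. This flow has value $\sigma$ and saturates the cut $\{s,q\}\cup\{v_i\mid i\in I\}$. By Theorem 2.2, $\mathrm{opt}\le\sigma$.

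Conversely, let a maximal flow $x$ with $dx\le\sigma$ saturate the cut $S$. No arc of capacity $\sigma+1$ is saturated, so $q\in S$ and $p\notin S$. Put $\alpha=\sum_{v_i\in S}a_i$. The saturated arcs at $s$ give $dx\ge b+\sigma-\alpha$, and those at $t$ give $dx\ge\alpha+\sigma-b$. Hence $\alpha=b$. □

An exact $O^*(2^{o(m)})$ algorithm for all networks would therefore solve Subset Sum in time $O^*(2^{o(N)})$, and we know of no such algorithm. The reduction uses large capacities. It leaves open the case of unit capacities without parallel arcs, where an optimal solution may have volume of order $m^2$. We also do not know whether Corollary 4.5 extends to acyclic networks of unrestricted depth in time $O^*(2^{o(m)})$. Finally, our bounds are asymptotic, and we make no claim about practical performance.

## Appendix

### Proof of Lemma 2.1 (ii)

*Proof:* We modify $x$ and $S$ while keeping $x$ integral, keeping $x\in B(S)$, and never increasing $\psi(x)$. An inner node $v$ has a *surplus* if $(Ax)_v<0$ and a *shortage* if $(Ax)_v>0$.

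The *residual network* is the usual one, except that the arcs of $E^+(S)$ are frozen. It has a forward copy of each arc with $x_h<c_h$, and a reversed copy of each arc $h\notin E^+(S)$ with $x_h>0$. Sending one unit along a residual path raises the net outflow of its first node by one, lowers that of its last node by one, and keeps $x\in B(S)$.

(removing surpluses) Let $v$ have a surplus. By one maximum flow computation, send as much of it as possible to $s$, to $t$, and to nodes with a shortage, where each of the latter receives at most its shortage. This creates no new surplus and does not increase $\psi$.

If $v$ still has a surplus, let $Z$ be the set of nodes reachable from $v$ in the new residual network. The set $Z$ contains neither $s$ nor $t$ nor a node with a shortage. Its net outflow is therefore negative, so some arc $h$ entering $Z$ has $x_h>0$. No residual arc leaves $Z$. Hence $h\in E^+(S)$, and the head of $h$ lies in $Z\setminus S$. For the same reason, all arcs leaving $Z$ are saturated. Since $E^+(S\cup Z)\subseteq E^+(S)\cup E^+(Z)$, we may replace $S$ by the strictly larger cut $S\cup Z$.

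Each round removes the surplus of a node or enlarges $S$. After at most $2m$ rounds no surplus remains.

(removing shortages) Let $v$ have a shortage. Send as much as possible from $s$ and $t$ to $v$, up to that shortage. Each unit lowers the sum in (2.1) by one and raises $dx$ by at most one. So $\psi$ does not increase, and no surplus is created.

If $v$ still has a shortage, let $Z$ be the set of nodes from which $v$ is reachable in the new residual network. Then $s,t\notin Z$. The net outflow of $Z$ is positive, so some arc $h$ leaving $Z$ has $x_h>0$. No residual arc enters $Z$. Hence $h\in E^+(S)$, the tail of $h$ lies in $Z\cap S$, and all arcs entering $Z$ are saturated. Since $E^+(S\setminus Z)\subseteq E^+(S)\cup E^-(Z)$, we may replace $S$ by the strictly smaller cut $S\setminus Z$.

After at most $2m$ rounds we have $x\in X\cap B(S)$, and $dx$ is at most the initial value of $\psi$.

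(completion) Let $y$ maximize $ey$ subject to $y\in X$ and $y\ge x$. Then $y$ is a maximal flow. The nonnegative vector $y-x$ conserves flow and vanishes on $E^+(S)$. Therefore

$$d(y-x)=-(y-x)(E^-(S))\le0.\qquad\square$$

## References

[1] Alman, J., Li, B., Pant, N., Pratt, K. and Williams, R.: Finding Hypercliques Faster Than Brute Force, arXiv:2611.05082, 2026.

[2] Alweiss, R., Lovett, S., Wu, K. and Zhang, J.: Improved Bounds for the Sunflower Lemma, *Ann. of Math.*, Vol. 194 (2021), 795–815.

[3] Balogh, J., Morris, R. and Samotij, W.: Independent Sets in Hypergraphs, *J. Amer. Math. Soc.*, Vol. 28 (2015), 669–709.

[4] Clarkson, K. L. and Shor, P. W.: Applications of Random Sampling in Computational Geometry, II, *Discrete Comput. Geom.*, Vol. 4 (1989), 387–421.

[5] Fomin, F. V., Lokshtanov, D., Panolan, F. and Saurabh, S.: Efficient Computation of Representative Families with Applications in Parameterized and Exact Algorithms, *J. ACM*, Vol. 63 (2016), Article 29.

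[6] Gotoh, J., Thoai, N. V. and Yamamoto, Y.: Global Optimization Method for Solving the Minimum Maximal Flow Problem, *Optim. Methods Softw.*, Vol. 18 (2003), 395–415.

[7] Impagliazzo, R., Paturi, R. and Zane, F.: Which Problems Have Strongly Exponential Complexity?, *J. Comput. System Sci.*, Vol. 63 (2001), 512–530.

[8] Karger, D. R.: Random Sampling in Cut, Flow, and Network Design Problems, *Math. Oper. Res.*, Vol. 24 (1999), 383–413.

[9] Karzanov, A. V.: Determining the Maximal Flow in a Network by the Method of Preflows, *Soviet Math. Dokl.*, Vol. 15 (1974), 434–437.

[10] Kleitman, D. J. and Winston, K. J.: On the Number of Graphs without 4-Cycles, *Discrete Math.*, Vol. 41 (1982), 167–172.

[11] Kundu, M., Panolan, F., Saurabh, S., Xue, J. and Zehavi, M.: After ETH: Foundations of Subexponential Parameterized Algorithms, arXiv:2612.03668, 2026.

[12] Lu, K., Mizuno, S. and Shi, J.: A Mixed Integer Programming Approach for the Minimum Maximal Flow Problem, *J. Oper. Res. Soc. Japan*, Vol. 61 (2018), 261–271.

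[13] Muu, L. D. and Shi, J.: D.C. Optimization Methods for Solving Minimum Maximal Network Flow Problem, Lecture Notes 1349, Research Institute for Mathematical Sciences, Kyoto University, 2004.

[14] OpenAI: The Exponential Time Hypothesis Is False, preprint, github.com/openai/math, October 2026.

[15] Saxton, D. and Thomason, A.: Hypergraph Containers, *Invent. Math.*, Vol. 201 (2015), 925–992.

[16] Shi, J. and Yamamoto, Y.: A Global Optimization Method for Minimum Maximal Flow Problem, *Acta Math. Vietnam.*, Vol. 22 (1997), 271–287.

[17] Shigeno, M., Takahashi, I. and Yamamoto, Y.: Minimum Maximal Flow Problem: An Optimization over the Efficient Set, *J. Global Optim.*, Vol. 25 (2003), 425–443.

[18] Xiao, M. and Nagamochi, H.: A Refined Exact Algorithm for Edge Dominating Set, *Theoret. Comput. Sci.*, Vol. 560 (2014), 207–216.

[19] Yamamoto, Y. and Zenke, D.: Outer Approximation Method for the Minimum Maximal Flow Problem, Discussion Paper Series No. 1115, Department of Social Systems and Management, University of Tsukuba, 2005.

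[20] Yannakakis, M. and Gavril, F.: Edge Dominating Sets in Graphs, *SIAM J. Appl. Math.*, Vol. 38 (1980), 364–372.

[21] Zamir, O.: Algorithmic Applications of Hypergraph and Partition Containers, in *Proceedings of the 55th ACM Symposium on Theory of Computing*, 2023.
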